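# Renormalized: eigenvector perturbation at the scale of one noise entry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Davis–Kahan theorem measures a perturbation by its spectral norm. For an $n\times n$ noise matrix with independent entries of size $B$, this norm can be of order $B\sqrt n$. We show that in any fixed pair of directions it can be replaced by $B\log n$, once a deterministic diagonal correction is made. The unperturbed matrix and the variances of the noise are arbitrary. The main result is an anisotropic local law for the resolvent, valid down to the scale $B\log n$, which in this generality is optimal up to the logarithm. The best earlier bounds of this generality stop at the scale $Bn^{1/3}$ for dense noise. We deduce bounds for all spectral projections, entrywise bounds for eigenvectors of full-rank matrices, and an explicit overlap formula for symmetric blockmodels with any number of communities.

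## 1 Introduction

Spectral methods read the structure of a symmetric matrix $M$ from its eigenvectors, but they are run on a noisy copy $M+H$. Let $\lambda_1\ge\dots\ge\lambda_n$ and $u^{(1)},\dots,u^{(n)}$ be the eigenvalues and eigenvectors of $M$, and mark those of $M+H$ with a tilde. What can be said about $\tilde u^{(t)}$? The standard answer is the following [10].

**Theorem 1 (Davis–Kahan).** *If $\delta=\min_{j\ne t}|\tilde\lambda_j-\lambda_t|$, then $\sin\angle(u^{(t)},\tilde u^{(t)})\le\|H\|/\delta$.*

Eldridge, Belkin and Wang [12] argued that for random $H$ the relevant quantity is its interaction with fixed vectors, which is far smaller than $\|H\|$. They obtained entrywise bounds by expanding $\tilde u^{(t)}$ in a Neumann series. Their theory allows $M$ to have full rank. However, the series requires $|\tilde\lambda_t|>\|H\|$, and their general bound still contains the ratio of $\|H\|$ to the gap.

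This paper removes $\|H\|$ from the problem. Suppose only that the entries of $H$ are independent, centered and bounded by $B$. In Section 3 we prove a result of the following form.

**"Theorem" 1.** *In any fixed pair of directions, the resolvent of $M+H$ equals that of $M$ minus a deterministic diagonal matrix, up to the effect of a perturbation of norm $B\log n$.*

The diagonal matrix depends on the spectral parameter, and is computed from $M$ and the variances of $H$. In Section 4 we pass to eigenvectors.

**"Theorem" 2.** *In any fixed pair of directions, a spectral projection of $M+H$ lies within $O(B\log n/\mathrm{gap})$ of an explicit deterministic matrix.*

The usual route to such results shows that the resolvent nearly solves a nonlinear equation, and then needs structural assumptions to show that the equation is stable. Here we reveal the entries of $H$ gradually. At each moment we solve the equation exactly, using the conditional means and variances of the entries. The solution starts at the deterministic prediction and ends at the true resolvent. The main new estimate says that it is almost a martingale, uniformly over all means and variances.

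**Related work.** Entrywise eigenvector bounds were developed further in [1, 5, 8], mainly for low-rank $M$ with eigenvalues well above $\|H\|$. In that regime Liu, Wang and Wang [16] identify the bias caused by unequal variances. Zhong [19] allows full rank and small gaps, for the leading eigenvector and for noise whose entries are independent in the eigenbasis of $M$.

The equation we use is the matrix Dyson equation. Local laws for it are known when the variances are all of the same order [2], and for deformed Wigner matrices [9, 15]. Under those assumptions they reach finer scales than ours.

The closest results for arbitrary $M$ and arbitrary variances are those of Bandeira, Boedihardjo and van Handel [3] and of Brailovskaya and van Handel [7]. They are applied to eigenvectors in [4], and they also allow dependent entries. Let $d$ be the largest row sum of the variances. Their resolvent bounds are informative at scales above $B^{1/2}d^{1/4}$ for Gaussian noise and above $(Bd)^{1/3}$ for bounded noise. For dense noise these scales are $Bn^{1/4}$ and $Bn^{1/3}$. Our scale does not depend on $d$.

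Following a resolvent along a flow is an established method. In particular, von Soosten and Warzel [17] embed the entries of a Wigner matrix in martingales; see also [14]. The process with which we reveal the entries is Eldan's stochastic localization [11].

**Conventions and notations.** Throughout, $n\ge2$, $M$ is any real symmetric $n\times n$ matrix, and $x,y\in\mathbb R^n$ are deterministic. The matrix $H$ is real symmetric. Its entries on and above the diagonal are independent and centered, with $|H_{ij}|\le B$. We put $S_{ij}=\mathbb EH_{ij}^2$ for $i\neq j$, and $S_{ii}=0$. For a failure probability $\alpha\in(0,\frac12]$ we write
$$\varepsilon=B\log(n/\alpha).$$
The letter $C$ denotes absolute constants, which $\lesssim$ and $\asymp$ suppress. The operator $\operatorname{diag}$ sends a matrix to its diagonal and a vector to a diagonal matrix, and $\circ$ is the entrywise product. We write $\tilde P_I$ for the spectral projection of $M+H$ on an interval $I$.

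## 2 Application: symmetric blockmodels

We begin with a class of random graphs in which the prediction has a closed form.

**Setting 1 (transitive model).** The matrix $M$ has entries in $[0,1]$ and is invariant under a transitive group of permutations of the nodes. The matrix $M+H$ is the adjacency matrix of the graph with independent edges of probabilities $M_{ij}$. Put $d=\sum_{j\ne i}M_{ij}(1-M_{ij})$, which does not depend on $i$.

This includes the balanced planted partition model with any number of blocks, its hierarchical versions, and bond percolation on any vertex-transitive graph. The rank of $M$ may be $n$.

**Theorem 2.** *Assume Setting 1. Let $\tau\in\mathbb R$ be at distance $g>0$ from the spectrum of $M$, and suppose that*
$$\chi=\frac dn\sum_r\frac1{(\lambda_r-\tau)^2}<1 .$$
*For $\lambda_t>\tau$ define*
$$E=\tau+\frac dn\sum_r\frac1{\tau-\lambda_r},\qquad q_t=1-\frac dn\sum_{r:\lambda_r<\tau}\frac1{(\lambda_t-\lambda_r)^2}.$$
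*Then for each unit vector $x$, with probability at least $1-n^{-10}$,*
$$\big|\langle x,\ \tilde P_{(E,\infty)}u^{(t)}-q_tu^{(t)}\rangle\big|\le\frac{C\log n}{(1-\chi)^2g}.$$

The proof is Example 1 in Section 4. Taking $x=u^{(t)}$ identifies $q_t$ as the squared length of the projection of $u^{(t)}$. The part of this projection orthogonal to $u^{(t)}$ can have length of order one, yet it is small in every fixed direction. A union bound gives the same estimate in $\infty$-norm.

The table compares the gaps required by the general bounds when $\chi\le\frac12$.

| Method | Gap required |
|---|---|
| Davis–Kahan [10] | $g\gg d^{1/2}$ |
| Free approximation and universality [3, 7] | $g\gg d^{1/3}$, up to logarithms |
| Theorem 2 | $g\gg\log n$ |

**Remark 1.** Take $K$ equal blocks with edge probabilities $p_{\rm in}>p_{\rm out}$. Contrasts between blocks have eigenvalue $\lambda=(p_{\rm in}-p_{\rm out})n/K$. If $\lambda^2\ge5d$, then $\tau=\lambda/2$ gives $\chi\le\frac45$. The overlap is then $1-(1-K/n)d/\lambda^2+O(\log n/\lambda)$ for every $K$.

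**Remark 2.** Our errors are measured by the largest possible entry of $H$. For a sparse blockmodel with density $\rho$, few blocks and large gaps, the entrywise bounds of [1, 12] gain a further factor of about $\sqrt\rho$, which we do not recover.

## 3 Resolvent perturbation

Let $\eta=\operatorname{Im}z>0$ and $G=(M+H-z)^{-1}$. To see where a diagonal correction comes from, expand $G$ in a Neumann series around $G_0=(M-z)^{-1}$. The linear term has mean zero. The quadratic term does not, because $\mathbb E[HG_0H]$ contains the diagonal matrix with entries $\sum_jS_{ij}(G_0)_{jj}$. Moving all such terms into the unperturbed matrix leads to the Dyson equation
$$\Phi=(M-z-\operatorname{diag}\omega)^{-1},\qquad\omega=S\varphi,\qquad\varphi=\operatorname{diag}\Phi.\tag{1}$$

For any symmetric $S$ with nonnegative entries, (1) has a unique solution with $\operatorname{Im}\Phi$ positive definite [13]. Moreover
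$$\Phi(z)=\int\frac{\nu(d\lambda)}{\lambda-z},$$
where $\nu$ is a compactly supported measure with positive semidefinite values and $\nu(\mathbb R)$ is the identity [2, Proposition 2.1]. Since $\Phi$ is symmetric, $\nu$ is real. Write $\nu_x=x^\top\nu x$ and
$$\|x\|_z^2=\frac{\operatorname{Im}x^\top\Phi x}{\eta}=\int\frac{\nu_x(d\lambda)}{|\lambda-z|^2}\le\frac{\|x\|^2}{\eta^2}.$$
This is the predicted value of $\|Gx\|^2$. A perturbation of norm $\varepsilon$ would therefore be expected to move $x^\top Gy$ by up to $\varepsilon\|x\|_z\|y\|_z$.

**Theorem 3 (Local law).** *There is an absolute constant $C_0\geq 1$ such that, whenever $\operatorname{Im}z\ge C_0\varepsilon$, with probability at least $1-\alpha$,*
$$\big|x^\top(G-\Phi)y\big|\le C_0\,\varepsilon\,\|x\|_z\|y\|_z .$$

Only the logarithm can be improved in general. Let $M=0$, let $H_{12}=H_{21}=\pm B$ be the only nonzero entries of $H$, and take $z=i\eta$. Then $G_{12}=\pm B/(B^2+\eta^2)$, so any deterministic prediction errs by that much with probability at least $\frac12$. At $\eta=B$ this error is comparable to $\|G\|$.

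**An almost-martingale.** Fix $z$ and regard $\Phi$ as a function of $(M,S)$. This function is smooth (Appendix A). For $i\ne j$ let $J_{ij}=e_ie_j^\top+e_je_i^\top$. Given real numbers $\kappa_{ij}$, let $\partial_{ij}$ be the derivative in the direction $(J_{ij},\kappa_{ij}J_{ij})$. Let $\partial^S_{ij}$ be the derivative in the direction $(0,J_{ij})$. The following deterministic estimate is the core of the paper, and is proved in Appendix B.

**Lemma 1.** *Suppose that $0\le w_{ij}\le S_{ij}\le\sigma^2$, $|\kappa_{ij}|\le\sigma$ and $\sigma\le\eta$. Then*
$$\Big|\sum_{i<j}w_{ij}\,x^\top\big(\tfrac12\partial_{ij}^2\Phi-\partial^S_{ij}\Phi\big)y\Big|\le80\,\sigma\|x\|_z\|y\|_z,$$
$$\sum_{i<j}w_{ij}\,|x^\top(\partial_{ij}\Phi)y|^2\le32\,\sigma^2\|x\|_z^2\|y\|_z^2 .$$

These two sums are the drift and the rate of quadratic variation of $x^\top\Phi y$ when each entry is revealed as follows.

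**Lemma 2 (Localization, after [11]).** *Let $p(0)$ be a centered distribution on finitely many points $\xi_r\in[-1,1]$, and let $\vartheta>0$. There is a martingale $p(t)$ of distributions on these points, driven by a Brownian motion $W$, whose mean $h$ and variance $s$ satisfy*
$$dh=\sqrt w\,dW,\qquad ds=\kappa\sqrt w\,dW-w\,dt,\qquad w=\frac{s^2}{s+\vartheta},\qquad|\kappa|\le2 .$$
*Moreover $\mathbb Es(t)\le e^{-t}+\vartheta$.*

*Proof.* Solve $dp_r=p_r(\xi_r-h)(s+\vartheta)^{-1/2}dW$. The coefficients are smooth on the simplex and sum to zero, and each $p_r$ is a stochastic exponential with bounded integrand. So the solution exists for all time and stays in the simplex.

Itô's formula gives the stated equations with $\kappa=s^{-1}\sum_rp_r(\xi_r-h)^3$, taken as zero if $s=0$. Since $|\xi_r-h|\le2$, we have $|\kappa|\le2$. The last claim follows from $w\ge s-\vartheta$. ∎

*Proof of Theorem 3.* Rescale so that $B=1$ and $\|x\|_z=\|y\|_z=1$. We may assume that each entry takes finitely many values. Indeed, we can replace the entries by their conditional expectations on finer and finer finite partitions, and use the continuity of $G$ in $H$ and of $\Phi$ in $S$.

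Put $T=\log(7n^2/\alpha)\lesssim\varepsilon$ and $\vartheta=e^{-T}$. Choose $C_0$ large enough that $\eta>400T$. Run Lemma 2 independently for each pair $i<j$. Collect the means and variances in symmetric matrices $H(t)$ and $S(t)$ with zero diagonal. Let $\Phi_t$ solve (1) for $(M+H(t),S(t))$, and let $\omega_t$ and $\|\cdot\|_{z,t}$ be the associated correction and norm. Then $\Phi_0=\Phi$.

Stop the process when $\|x\|_{z,t}^2$ or $\|y\|_{z,t}^2$ reaches $2$. Apply Itô's formula and Lemma 1, with $\sigma=2$, to $x^\top\Phi_ty$, $x^\top\Phi_tx$ and $y^\top\Phi_ty$. Up to time $T$, each stopped process has total drift at most $320T$ and quadratic variation at most $512T$.

By the exponential martingale inequality, the real or imaginary part of any one martingale term ever exceeds $32T$ in magnitude with probability at most $2e^{-T}$. So with probability at least $1-12e^{-T}$, all three stopped processes stay within $400T$ of their initial values. Since $\|x\|^2_{z,t}=\operatorname{Im}(x^\top\Phi_tx)/\eta$ and $\eta>400T$, the process is then not stopped by time $T$.

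Now draw each off-diagonal $H_{ij}$ from its distribution at time $T$, conditionally independently, and draw the diagonal independently. Since $p(t)$ is a martingale, $H$ has the original law. The two sums
$$\sum_{i\ne j}\big(H_{ij}-H_{ij}(T)\big)^2,\qquad\sum_{i\ne j}S_{ij}(T)$$
each have mean at most $2n^2e^{-T}$. Both are therefore at most $1$, except with probability $4n^2e^{-T}$. In that case the matrix
$$Y=G^{-1}-\Phi_T^{-1}=H-H(T)+\operatorname{diag}\omega_T$$
has norm at most $3$. The resolvent identity gives
$$G-\Phi_T=-\Phi_T(Y-YGY)\Phi_T.\tag{2}$$
By (3) in Appendix A, $\|\Phi_Tx\|\le\|x\|_{z,T}\le\sqrt2$, and likewise for $y$. Hence $|x^\top(G-\Phi_T)y|\le24$.

The total error is at most $400T+24\lesssim\varepsilon$. The failure probability is at most $(4n^2+12)e^{-T}\le\alpha$. ∎

**Remark 3 (Gaussian noise).** Suppose instead that $H$ has zero diagonal and independent centered Gaussian entries of variance at most $B^2$. Take $dH_{ij}(t)=(e^{-t}S_{ij})^{1/2}dW_{ij}$ and $S(t)=e^{-t}S$. Lemma 1 applies with $w_{ij}=S_{ij}(t)$, $\kappa_{ij}=0$ and $\sigma=Be^{-t/2}$. Over all time the drift is $O(B)$ and the quadratic variation is $O(B^2)$, and $\Phi_t\to G$. So Theorem 3 holds with $\varepsilon=B\sqrt{\log(1/\alpha)}$, with no dependence on $n$.

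## 4 Eigenvector perturbation

Theorem 3 suggests that $\tilde P_I$ is close to $\nu(I)$. A perturbation of norm $\varepsilon$ mostly affects spectral mass near the endpoints of $I$, and the error is weighted accordingly. For an interval $I$ of finite length $\ell$, let $D(\lambda)$ be the distance from $\lambda$ to the nearer endpoint, and put
$$\psi_I(\lambda)=\frac{\varepsilon}{\varepsilon+D(\lambda)}\cdot\frac{\ell}{\ell+D(\lambda)} .$$

**Theorem 4 (Spectral projections).** *If $\ell\ge3C_0\varepsilon$, then with probability at least $1-\alpha$,*
$$\big|x^\top\big(\tilde P_I-\nu(I)\big)y\big|\le C\Big(\int\psi_I\,d\nu_x\Big)^{1/2}\Big(\int\psi_I\,d\nu_y\Big)^{1/2}.$$

The proof is in Appendix C. No gap is assumed. When there is one, the bound takes the form of the Davis–Kahan theorem.

**Corollary 1.** *Suppose that $\ell\ge6C_0\varepsilon$ and that both endpoints of $I$ are at distance at least $\delta$ from the support of $\nu$. Let $x,y$ be unit vectors. Each of the following holds with probability at least $1-\alpha$.*

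1. *$|x^\top(\tilde P_I-\nu(I))y|\le C\varepsilon/\delta$.*
2. *If $I=[\lambda_0-2\delta,\lambda_0+2\delta]$, then $|(\tilde P_Iy-\nu(I)y)_j|\le C\varepsilon\|e_j\|_{\lambda_0+i\delta}$ for all $j$.*

*Proof.* On the support of $\nu$ we have $\psi_I\le\varepsilon/\delta$, which gives the first claim. In the second case put $z=\lambda_0+i\delta$. On the support of $\nu$ we then have $\psi_I(\lambda)\lesssim\varepsilon\delta/|\lambda-z|^2$. Use $\|y\|_z\le1/\delta$ and a union bound with $\alpha/n$ in place of $\alpha$. ∎

These statements do not count eigenvalues. Whenever $M+H$ has exactly one eigenvalue in $I$, which can be checked from the data, $\tilde P_Iy=\langle\tilde u,y\rangle\tilde u$. The second claim then describes the eigenvector $\tilde u$ entry by entry.

**Comparison with the unperturbed eigenvector.** When the diagonal correction is small, there is no need to solve (1).

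**Theorem 5.** *Let $\lambda_t$ be a simple eigenvalue of $M$, at distance $\delta$ from the others. Put*
$$R=(|M-\lambda_t|+\delta)^{-1},\qquad\Omega=\max_i\sum_jS_{ij}R_{jj}.$$
*There is an absolute constant $C$ such that if $\delta\ge C(B+\Omega)\log(n/\alpha)$, then with probability at least $1-\alpha$,*
$$|\langle x,\tilde u^{(t)}-u^{(t)}\rangle|\le C(\varepsilon+\Omega)\|Rx\| ,$$
*where the sign is chosen so that $\langle\tilde u^{(t)},u^{(t)}\rangle\ge0$.*

The proof is in Appendix C. The choice $x=e_j$ gives an entrywise bound with no assumption on rank or coherence.

Note that $\Omega\le B^2\operatorname{tr}R$. For instance, suppose that consecutive eigenvalues of $M$ differ by $\delta$. Then $\Omega\lesssim B^2\log n/\delta$. With $\alpha=n^{-10}$, the theorem applies to every eigenvector as soon as $\delta\ge CB\log n$, although $\|H\|$ may be of order $B\sqrt n$.

**Example 1** (Proof of Theorem 2). We solve (1) by subordination, as in [6]. Define
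$$\zeta(w)=w-\frac dn\sum_r\frac1{\lambda_r-w}.$$
In the strip $|\operatorname{Re}w-\tau|\le(1-\chi)g/4$ we have
$$\frac dn\sum_r|\lambda_r-w|^{-2}\le\frac{\chi}{(1-(1-\chi)/4)^2}\le\frac{1+\chi}2 .$$
Hence $\zeta$ maps the upper half of the strip into the upper half-plane, and $\zeta'\ge(1-\chi)/2$ at the real points of the strip.

By transitivity, $(M-w)^{-1}$ has constant diagonal. Uniqueness in (1) therefore gives $\Phi(\zeta(w))=(M-w)^{-1}$. It follows that $\Phi$ extends analytically, with real values, to the real points within $\delta=(1-\chi)^2g/8$ of $E=\zeta(\tau)$. So $\nu$ has no mass there.

Now integrate $\Phi$ along the image under $\zeta$ of the line $\operatorname{Re}w=\tau$. This path crosses the real axis only at $E$, so
$$\nu(E,\infty)-\nu(-\infty,E)=\lim_{Y\to\infty}\frac1{\pi i}\int_{\tau-iY}^{\tau+iY}(M-w)^{-1}\zeta'(w)\,dw .$$
We have $\zeta'(w)=1-\frac dn\sum_r(\lambda_r-w)^{-2}$. By residues, the right side acts on $u^{(t)}$ as multiplication by
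$$1-\frac{2d}n\sum_{\lambda_r<\tau}(\lambda_t-\lambda_r)^{-2}=2q_t-1.$$
Thus $\nu(E,\infty)u^{(t)}=q_tu^{(t)}$. Apply the first part of Corollary 1 with $B=1$, $\alpha=n^{-10}$ and $I=(E,E')$, where $E'$ is deterministic and sufficiently large. ∎

## A Results concerning the Dyson equation

### A.1 The Ward identity and the linearized equation

Define
$$\gamma_i=1+\frac{\operatorname{Im}\omega_i}{\eta}\ge1,\qquad b_i=\|e_i\|_z,\qquad\beta_i=\|\Phi e_i\|,\qquad F_{ij}=|\Phi_{ij}|^2,$$
and let $\Gamma=\operatorname{diag}\gamma$. We write $b^2$ and $\beta^2$ for the vectors of squares. Their entries are positive, since $\Phi$ is invertible.

The imaginary part of $\Phi^{-1}$ is $-\eta\Gamma$. This gives the Ward identity $\operatorname{Im}\Phi=\eta\,\Phi^*\Gamma\Phi$, that is,
$$\|x\|_z=\|\Gamma^{1/2}\Phi x\|\ge\|\Phi x\|.\tag{3}$$
Together with $\omega=S\varphi$, it yields
$$F\gamma=b^2,\qquad Sb^2=\gamma-\mathbf 1,\qquad\beta_i\le b_i,\qquad\gamma_i|\varphi_i|^2\le b_i^2.\tag{4}$$

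In particular $SF\gamma=\gamma-\mathbf 1$. So the nonnegative matrix $SF$ has spectral radius below one, and $\gamma=(1-SF)^{-1}\mathbf 1$. We may therefore define
$$\Theta=\big(1-S(\Phi\circ\Phi)\big)^{-1}S,\qquad\bar\Theta=(1-SF)^{-1}S,\qquad Q=F\bar\Theta .$$
The Neumann series show that $\bar\Theta$ is symmetric and that $|\Theta_{kl}|\le\bar\Theta_{kl}$.

Since $1-S(\Phi\circ\Phi)$ is invertible, the implicit function theorem shows that $\Phi$ is smooth in $(M,S)$. For any complex matrix $Y$, the linear equation
$$Z=\Phi\big(Y+\operatorname{diag}(S\operatorname{diag}Z)\big)\Phi$$
has the unique solution
$$\mathcal L[Y]=\Phi(Y+\operatorname{diag}v)\Phi,\qquad v=\Theta\operatorname{diag}(\Phi Y\Phi)=S\operatorname{diag}\mathcal L[Y].\tag{5}$$

**Lemma 3.** *$|x^\top\mathcal L[Y]y|\le2\|Y\|\,\|x\|_z\|y\|_z$.*

*Proof.* We have $\bar\Theta\beta^2=\bar\Theta F\mathbf 1=\gamma-\mathbf 1$. Since $|(\Phi Y\Phi)_{ll}|\le\|Y\|\beta_l^2$, it follows that $|v_k|\le\|Y\|\gamma_k$. Now apply (3) to both terms of (5). ∎

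### A.2 Weighted inequalities

**Lemma 4.** *Suppose that $S_{ij}\le1$ for all $i,j$, and that $\eta\ge1$. Then*
$$\|\Gamma^{1/2}\Phi\Gamma^{1/2}\|\le1,\qquad\gamma_ib_i^2\le1,\qquad\gamma_i|\varphi_i|\le1,\tag{6}$$
$$\sum_jS_{ij}\gamma_j|\varphi_j|^2\le\gamma_i,\qquad\sum_jS_{ij}|\varphi_j||\Phi_{ij}|\le1,\qquad|\varphi_i|\sum_jS_{ij}|\varphi_j|^2\le1,\tag{7}$$
$$\bar\Theta_{kl}\le\gamma_l,\qquad\gamma_iQ_{ik}\le1,\qquad|\varphi_i|^2(SQ)_{ik}\le Q_{ik},\tag{8}$$
$$\sum_iQ_{ik}\le\gamma_k,\qquad\sum_kQ_{ik}\beta_k^2\le b_i^2.\tag{9}$$

*Proof.* The inverse of $\Gamma^{1/2}\Phi\Gamma^{1/2}$ has imaginary part $-\eta$, which gives the norm bound in (6). The other two bounds in (6) concern a column and a diagonal entry of the same matrix.

The first bound in (7) follows from (4). By Cauchy–Schwarz the second sum is at most $\gamma_i^{1/2}\beta_i\le1$. The third expression is at most $|\varphi_i|\gamma_i\le1$.

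For (8), $\bar\Theta_{kl}=\bar\Theta_{lk}\le((1-SF)^{-1}\mathbf 1)_l=\gamma_l$. Hence $Q_{ik}\le(F\gamma)_i=b_i^2\le1/\gamma_i$. Also $SQ=\bar\Theta-S$ and $F_{ii}\bar\Theta_{ik}\le Q_{ik}$, which give the last bound.

Both parts of (9) follow from $\bar\Theta\beta^2\le\gamma$. ∎

We will use the Schur test in the following form, which is immediate from Cauchy–Schwarz. Suppose that $|X_{ij}|^2\le p_{ij}q_{ij}$, where $p$ and $q$ are nonnegative, $p$ has row sums at most $1$, and $q$ has column sums at most $1$. Then $\|X\|\le1$.

## B Proof of Lemma 1

Divide $M,z,\kappa$ by $\sigma$, and divide $S,w$ by $\sigma^2$. This reduces the lemma to the case $\sigma=1$, in which Lemma 4 applies. Extend $w$ and $\kappa$ symmetrically, with $w_{ii}=0$.

### B.1 The derivatives

For $i\neq j$ define
$$D_{ij}=\varphi_je_ie_i^\top+\varphi_ie_je_j^\top,\qquad N_{ij}=J_{ij}-\kappa_{ij}D_{ij},$$
$$v^{ij}=\Theta\operatorname{diag}(\Phi N_{ij}\Phi),\qquad V_{ij}=N_{ij}+\operatorname{diag}v^{ij}.$$
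Differentiating (1) and using (5) gives
$$\partial_{ij}\Phi=-\mathcal L[N_{ij}]=-\Phi V_{ij}\Phi,\qquad\partial^S_{ij}\Phi=\mathcal L[D_{ij}].$$
Differentiating once more,
$$\partial_{ij}^2\Phi=2\Phi V_{ij}\Phi V_{ij}\Phi+\Phi\operatorname{diag}\big(2\kappa_{ij}J_{ij}\,\partial_{ij}\varphi+S\,\partial_{ij}^2\varphi\big)\Phi .$$
Hence $\sum_{i<j}w_{ij}(\frac12\partial_{ij}^2\Phi-\partial_{ij}^S\Phi)=\mathcal L[\Delta]$, where $\Delta=\Delta_1+\Delta_2+\Delta_2^\top+\Delta_3+\Delta_4$ and
$$\begin{aligned}
\Delta_1&=\sum_{i<j}w_{ij}\,(N_{ij}\Phi N_{ij}-D_{ij}),&
\Delta_2&=\sum_{i<j}w_{ij}\,N_{ij}\Phi\operatorname{diag}v^{ij},\\
\Delta_3&=\sum_{i<j}w_{ij}\,(\operatorname{diag}v^{ij})\,\Phi\,(\operatorname{diag}v^{ij}),&
\Delta_4&=\sum_{i<j}w_{ij}\kappa_{ij}\operatorname{diag}(J_{ij}\,\partial_{ij}\varphi).
\end{aligned}$$
By Lemma 3, the first claim of Lemma 1 follows once we show that $\|\Delta\|\le40$.

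### B.2 The response of the diagonal correction

**Lemma 5.** *For all $i$ and $k$, $\ \sum_jS_{ij}\gamma_j|v^{ij}_k|^2\le16\,Q_{ik}$.*

*Proof.* Let $\Theta_k$ be the diagonal matrix formed from row $k$ of $\Theta$. By definition,
$$v^{ij}_k=\sum_l\Theta_{kl}\big(2\Phi_{li}\Phi_{lj}-\kappa_{ij}\varphi_j\Phi_{li}^2-\kappa_{ij}\varphi_i\Phi_{lj}^2\big).$$
Therefore
$$|v_k^{ij}|\le2|(\Phi\Theta_k\Phi e_i)_j|+|\varphi_j|Q_{ik}+|\varphi_i|Q_{jk}.$$
We bound the three weighted sums of squares using (6), (7) and (8):
$$\sum_j\gamma_j|(\Phi\Theta_k\Phi e_i)_j|^2\le\|\Gamma^{-1/2}\Theta_k\Phi e_i\|^2\le\sum_l\frac{\bar\Theta_{kl}^2}{\gamma_l}F_{li}\le Q_{ik},$$
$$Q_{ik}^2\sum_jS_{ij}\gamma_j|\varphi_j|^2\le\gamma_iQ_{ik}^2\le Q_{ik},$$
$$|\varphi_i|^2\sum_jS_{ij}\gamma_jQ_{jk}^2\le|\varphi_i|^2(SQ)_{ik}\le Q_{ik}.$$
Minkowski's inequality finishes the proof. ∎

### B.3 The drift

**The term $\Delta_1$.** We have $J_{ij}\Phi J_{ij}=D_{ij}+\Phi_{ij}J_{ij}$, so $D_{ij}$ cancels. This is the cancellation for which (1) is designed. Computing the remaining entries, and using $|\Phi_{ij}|\le1$ and (7), we find
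$$|(\Delta_1)_{ii}|\le\sum_jS_{ij}\big(2|\varphi_j||\Phi_{ij}|+|\varphi_i||\varphi_j|^2\big)\le3,$$
$$|(\Delta_1)_{ij}|\le S_{ij}|\Phi_{ij}|+3S_{ij}|\varphi_i||\varphi_j|\qquad(i\neq j).$$
Put $p_{ij}=S_{ij}b_j^2/\gamma_i$ and $q_{ij}=F_{ij}\gamma_i/b_j^2$. By (4), the row sums of $p$ and the column sums of $q$ are at most $1$. Also
$$(S_{ij}|\Phi_{ij}|)^2\le p_{ij}q_{ij},\qquad(S_{ij}|\varphi_i||\varphi_j|)^2\le p_{ij}p_{ji}.$$
Two Schur tests give $\|\Delta_1\|\le3+1+3=7$.

**The term $\Delta_2$.** Its entries are
$$(\Delta_2)_{ik}=\sum_jw_{ij}(\Phi_{jk}-\kappa_{ij}\varphi_j\Phi_{ik})v_k^{ij}.$$
Cauchy–Schwarz, Lemma 5 and (7) give
$$|(\Delta_2)_{ik}|\le4\Big(Q_{ik}\sum_j\frac{S_{ij}F_{jk}}{\gamma_j}\Big)^{1/2}+4\big(\gamma_iF_{ik}Q_{ik}\big)^{1/2}.$$
For the first term, use the Schur test with
$$p_{ik}=\frac{Q_{ik}\beta_k^2}{b_i^2},\qquad q_{ik}=\frac{b_i^2}{\beta_k^2}\sum_j\frac{S_{ij}F_{jk}}{\gamma_j}.$$
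The row sums of $p$ are at most $1$ by (9). The column sums of $q$ are at most $1$ because $Sb^2\le\gamma$ and $\sum_jF_{jk}=\beta_k^2$.

For the second term, take $p_{ik}=\gamma_iF_{ik}\gamma_k$ and $q_{ik}=Q_{ik}/\gamma_k$. The row sums of $p$ equal $\gamma_ib_i^2\le1$, and the column sums of $q$ are at most $1$ by (9). Hence $\|\Delta_2\|\le8$.

**The term $\Delta_3$.** Summing Lemma 5 over $i$ and using (9) gives $\sum_{i<j}w_{ij}|v^{ij}_k|^2\le8\gamma_k$. For complex unit vectors $f$ and $f'$, (6) and Cauchy–Schwarz then yield
$$|f^\top\Delta_3f'|\le\sum_{i<j}w_{ij}\,\|\Gamma^{-1/2}(v^{ij}\circ f)\|\,\|\Gamma^{-1/2}(v^{ij}\circ f')\|\le8 .$$

**The term $\Delta_4$.** This matrix is diagonal, with $|(\Delta_4)_{ii}|\le\sum_jS_{ij}|(\Phi V_{ij}\Phi)_{jj}|$. Furthermore,
$$|(\Phi V_{ij}\Phi)_{jj}|\le3|\varphi_j||\Phi_{ij}|+|\varphi_i||\varphi_j|^2+\sum_kF_{jk}|v^{ij}_k| .$$
By (7), the first two terms contribute at most $4$. For the third, use $F_{jk}\le\beta_k^2$, Lemma 5, (4) and (9):
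$$\sum_{j,k}S_{ij}F_{jk}|v_k^{ij}|\le\Big(\sum_{j,k}S_{ij}F_{jk}\Big)^{1/2}\Big(\sum_k\beta_k^2\sum_jS_{ij}|v_k^{ij}|^2\Big)^{1/2}\le\gamma_i^{1/2}\cdot4b_i\le4 .$$
So $\|\Delta_4\|\le8$.

Altogether, $\|\Delta\|\le7+16+8+8\le40$.

### B.4 The quadratic variation

Normalize so that $\|x\|_z=\|y\|_z=1$. Define the matrix $Z$ by $x^\top\mathcal L[Y]y=\sum_{k,l}Z_{kl}Y_{kl}$. By Lemma 3, $Z$ has trace norm at most $2$. Hence $\|Z\|_F\le2$ and $\sum_i|Z_{ii}|\le2$.

Write $\hat x=\Phi x$ and $\hat y=\Phi y$. Taking $Y=e_ie_i^\top$ in (5), and then using (3) and (8), gives
$$\gamma_i|Z_{ii}|\le\gamma_i|\hat x_i\hat y_i|+\sum_k\gamma_iQ_{ik}|\hat x_k\hat y_k|\le2 .$$
Finally,
$$x^\top\mathcal L[N_{ij}]y=Z_{ij}+Z_{ji}-\kappa_{ij}(\varphi_jZ_{ii}+\varphi_iZ_{jj}).$$
By (7),
$$\sum_{i<j}w_{ij}|x^\top\mathcal L[N_{ij}]y|^2\le4\|Z\|_F^2+4\sum_i\gamma_i|Z_{ii}|^2\le32 .$$
This completes the proof of Lemma 1. ∎

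## C Eigenvector perturbation proofs

### C.1 Proof of Theorem 4

Let $I$ have endpoints $E_1<E_2$, and put $\eta_0=3C_0\varepsilon$. Let $\mathcal C$ be the polygonal path through
$$E_1+i\eta_0,\qquad E_1+2i\ell,\qquad E_2+2i\ell,\qquad E_2+i\eta_0.$$
By Cauchy's theorem,
$$f(\lambda):=\frac1\pi\operatorname{Im}\int_{\mathcal C}\frac{dz}{\lambda-z}=\frac1\pi\int_I\frac{\eta_0\,dE}{(\lambda-E)^2+\eta_0^2}.$$
We claim that
$$|\mathbf 1_I(\lambda)-f(\lambda)|\lesssim\psi_I(\lambda)\asymp\varepsilon\int_{\mathcal C}\frac{|dz|}{|\lambda-z|^2}.\tag{10}$$
Consider the ranges $D\le\eta_0$, $\eta_0\le D\le\ell$ and $D\ge\ell$. In these, $\psi_I$ is of order $1$, $\varepsilon/D$ and $\varepsilon\ell/D^2$ respectively. The same three quantities bound $|\mathbf 1_I-f|$ up to a constant. They also give the order of $\varepsilon\int_{\eta_0}^{2\ell}(D^2+s^2)^{-1}ds$, which is the contribution of the nearer vertical side. The other vertical side contributes no more, and the top contributes $O(\varepsilon\ell/(\ell+D)^2)$. This proves (10). In particular,
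$$\Psi_x:=\int\psi_I\,d\nu_x\asymp\varepsilon\int_{\mathcal C}\|x\|_z^2\,|dz| .$$

Apply Theorem 3 at each $z\in\mathcal C$ with failure probability $\alpha/(3n^2)$. This at most triples $\varepsilon$. Give $\mathcal C$ the probability measure proportional to $\|x\|_z\|y\|_z|dz|$. By Markov's inequality, with probability at least $1-\alpha/3$ the points at which the bound fails have measure at most $n^{-2}$.

At those points we use a crude bound. Identity (2) holds with $\Phi$ in place of $\Phi_T$ and with $Y=H+\operatorname{diag}\omega$, where $\|Y\|\le2nB$. It gives $|x^\top(G-\Phi)y|\le6n^2B\|x\|_z\|y\|_z$. Combining the two bounds,
$$\int_{\mathcal C}|x^\top(G-\Phi)y|\,|dz|\lesssim\varepsilon\int_{\mathcal C}\|x\|_z\|y\|_z\,|dz|\lesssim\sqrt{\Psi_x\Psi_y}.\tag{11}$$
With probability at least $1-\alpha$, this holds for all three pairs $(x,y)$, $(x,x)$ and $(y,y)$.

On that event, (11) gives
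$$\Big|x^\top\Big(f(M+H)-\int f\,d\nu\Big)y\Big|\lesssim\sqrt{\Psi_x\Psi_y}.$$
From (10) and (11) we also obtain
$$x^\top\psi_I(M+H)x\lesssim\varepsilon\int_{\mathcal C}\frac{\operatorname{Im}x^\top Gx}{\operatorname{Im}z}\,|dz|\lesssim\Psi_x,$$
and likewise for $y$. By (10) and Cauchy–Schwarz, replacing $f$ by $\mathbf 1_I$ therefore costs $O(\sqrt{\Psi_x\Psi_y})$, both for $M+H$ and for $\nu$. ∎

### C.2 Proof of Theorem 5

Write $u=u^{(t)}$, $\tilde u=\tilde u^{(t)}$ and $I=[\lambda_t-\delta/2,\lambda_t+\delta/2]$.

**The interval contains one eigenvalue.** We use the matrix Bernstein inequality [18]. Consider independent centered symmetric $n\times n$ matrices of norm at most $L$, whose second moments sum to a matrix of norm at most $\varsigma^2$. Their sum has norm at least $s$ with probability at most $2n\exp(-s^2/(2\varsigma^2+2Ls/3))$.

Apply this to the summands $H_{ij}R^{1/2}J_{ij}R^{1/2}$ for $i<j$. We may take $L=B/\delta$. Since
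$$J_{ij}RJ_{ij}\preceq2(R_{jj}e_ie_i^\top+R_{ii}e_je_j^\top),$$
we may take $\varsigma^2=2\Omega/\delta$. The diagonal of $H$ adds at most $B/\delta$ to the norm. Hence $\|R^{1/2}HR^{1/2}\|<\frac14$ with probability at least $1-\alpha/3$.

At either endpoint $E$ of $I$ we have $|M-E|\succeq\frac14R^{-1}$. So $M+sH-E$ is invertible for all $s\in[0,1]$, and no eigenvalue crosses an endpoint as $s$ varies. It follows that $\tilde P_I=\tilde u\tilde u^\top$.

**The correction is small.** Let $\mathcal D$ be the set of $z$ in the upper half-plane with $|\operatorname{Re}z-\lambda_t|\le\delta$ and at distance at least $\delta/4$ from the spectrum of $M$. On $\mathcal D$, the matrix $G_0=(M-z)^{-1}$ satisfies $|G_0|\preceq9R$, and it commutes with $R$.

Suppose that $\|\omega\|_\infty\le\delta/8$ at a point of $\mathcal D$. Then $\|\Phi\|\le8/\delta$, and the resolvent identity gives
$$\|\Phi x\|\le18\|Rx\|,\qquad|x^\top(\Phi-G_0)y|\le162\|\omega\|_\infty\|Rx\|\|Ry\|.\tag{12}$$
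Thus $|\varphi_j|\le30R_{jj}$, and so $\|\omega\|_\infty\le30\Omega<\delta/8$. Now $\omega\to0$ as $\operatorname{Im}z\to\infty$, and $\mathcal D$ contains the upward vertical ray from each of its points. By continuity, $\|\omega\|_\infty\le30\Omega$ throughout $\mathcal D$.

By (4) and (12), $\gamma_i-1\le324(\Omega/\delta)\max_k\gamma_k$. Hence every $\gamma_i\le2$, and (3) gives $\|x\|_z\lesssim\|Rx\|$ on $\mathcal D$.

**Conclusion.** The path $\mathcal C$ associated with $I$ lies in $\mathcal D$, so $\Psi_x\lesssim\varepsilon\delta\|Rx\|^2$.

Extend $\mathcal C$ vertically down to the real axis. The function $\Phi$ stays bounded along the extension, so $\nu$ has no atom at either endpoint of $I$. Integrating (12) along the extended path gives
$$|x^\top(\nu(I)-uu^\top)y|\lesssim\Omega\delta\|Rx\|\|Ry\|.$$

Apply Theorem 4 to the pairs $(x,u)$ and $(u,u)$, each with failure probability $\alpha/3$. Put $c=\langle\tilde u,u\rangle\ge0$ and note that $\|Ru\|=1/\delta$. We obtain
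$$|c\langle x,\tilde u\rangle-\langle x,u\rangle|\lesssim(\varepsilon+\Omega)\|Rx\|,\qquad1-c^2\lesssim\frac{\varepsilon+\Omega}\delta .$$
In particular $c\ge\frac12$. Finally,
$$c\langle x,\tilde u-u\rangle=\big(c\langle x,\tilde u\rangle-\langle x,u\rangle\big)+(1-c)\langle x,u\rangle,$$
and $|\langle x,u\rangle|\le\delta\|Rx\|$. The theorem follows. ∎
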